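# A Complexity Dichotomy for Partitioning Hypergraphs with Monotone Splitting Functions of Bounded Arity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of dividing the vertices of a hypergraph into a sequence of $k$ non-empty parts at minimum cost, where $k$ is fixed. Each hyperedge pays according to a splitting function, which may depend on the order of the parts and does not increase when consecutive parts are merged. For every finite set of splitting functions of arity at most $r$, we prove that the problem is either polynomial-time solvable for all fixed $k$ or NP-hard for all $k\ge r+2$. There are two tractable cases. In the first, each function vanishes exactly when prescribed pairs of its arguments are equal. In the second, each function is the sum of a directed cut cost and a submodular partition cost. As an application, the $k$-cut problem in directed hypergraphs is strongly NP-hard for every $k\ge3$, even with hyperarcs of size at most three. We also give a polynomial-time approximation scheme for that problem, for fixed $k$ and hyperarcs of any size.

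## 1 Introduction

A function $\gamma:\mathbb R^r\to\mathbb Q$ is called a (monotone) *splitting function* of arity $r$ if it vanishes on constant tuples and
$$\gamma(g(x_1),\dots,g(x_r))\le\gamma(x_1,\dots,x_r)$$
for every non-decreasing map $g:\mathbb R\to\mathbb R$. Such a function is non-negative and depends only on the relative order of its arguments.

Let $\Gamma$ be a finite set of splitting functions. An instance of the *$(\Gamma,k)$-partition problem* consists of a vertex set $V$ and a list of weighted hyperedges. A hyperedge is a tuple $(v_1,\dots,v_r)$ of vertices, not necessarily distinct, with a function $\gamma\in\Gamma$ and a non-negative rational weight. Under a labeling $\varphi:V\to\{1,\dots,k\}$, it pays its weight times $\gamma(\varphi(v_1),\dots,\varphi(v_r))$. The task is to find a surjective labeling of minimum total cost. The condition on $\gamma$ says that an undivided hyperedge is free and that merging consecutive parts never raises the cost.

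Writing $\mathbf 1(\cdot)$ for an indicator, we have the following examples.

- The function $\mathbf 1(x_1,\dots,x_r\text{ are not all equal})$ gives the hypergraph $k$-cut problem of rank $r$.
- The *arc* function $\mathbf 1(x_1>x_2)$ gives the directed $k$-cut problem, in which we delete arcs so that at least $k$ strongly connected components remain.
- A *hyperarc* with non-empty tail set $e^-$ and head set $e^+$ has the function $\mathbf 1(\max_{i\in e^-}x_i>\min_{j\in e^+}x_j)$. It gives the same problem in directed hypergraphs.
- A submodular function $f$ on $\{1,\dots,r\}$ with $f(\emptyset)=0$ gives the function $\sum_Bf(B)-f(\{1,\dots,r\})$, where $B$ ranges over the classes of positions with equal labels.

The last example is the objective of the submodular system $k$-partition problem. Unordered splitting functions have been studied for cuts with prescribed terminals by Veldt, Benson and Kleinberg [13].

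Goldschmidt and Hochbaum [7] solved the graph $k$-cut problem for fixed $k$. Xiao [14] solved the hypergraph 3-cut problem, and Okumoto, Fukunaga and Nagamochi [12] showed that his method needs only submodularity. The hypergraph $k$-cut problem is now known to be polynomial for every fixed $k$ [2, 3], and the submodular problem has also been solved for $k=4$ [8] and $k=5$ [10]. Bérczi et al. [1] gave approximation algorithms for directed variants. A recent preprint [16] solves directed multicut with $k$ freely chosen terminals, and hence directed $k$-cut, in $n^{O(k^3)}$ time.

These results identify particular tractable costs. Asking for all of them is a question about surjective valued constraint satisfaction. Fulla, Uppman and Živný [6] answered it for two labels, and Matl and Živný [11] obtained tractable classes and partial classifications for more labels. Even the single function $\mathbf 1(x_1,x_2,x_3\text{ are distinct})$ contains the no-rainbow problem, which was open until Zhuk [15] proved it NP-hard.

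To state our result, we define two kinds of splitting functions. We say that $\gamma$ is of *equality type* if there is a partition of its positions such that $\gamma(x)=0$ exactly when $x$ is constant on each class. We say that $\gamma$ is of *submodular type* if
$$\gamma(x)=\sum_{i\ne j}w(i,j)\,\mathbf 1(x_i>x_j)+\sum_Bf(B)-f(\{1,\dots,r\})\tag{1}$$
for rational weights $w\ge0$ and a rational submodular function $f$ with $f(\emptyset)=0$.

Our main result is the following dichotomy (Theorem 6). *If all members of $\Gamma$ are of equality type, or all are of submodular type, then the $(\Gamma,k)$-partition problem is polynomial for every fixed $k$. Otherwise it is NP-hard for every $k\ge r+2$, where $r$ is the largest arity in $\Gamma$.*

Thus the objective of [12] is forced once arcs are present. Unless P = NP, the only splitting functions that can be added to the arc function while keeping every fixed $k$ tractable are those of the form (1). Table 1 lists some consequences, together with our approximation scheme.

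Table 1: Complexity for fixed $k$

| Costs allowed | Result | Source |
|---|---|---|
| undirected hyperedges of any size | polynomial | [2, 3] |
| arcs | polynomial | [16] |
| arcs and submodular terms of bounded arity | polynomial | Theorem 5 |
| hyperarcs of any one shape other than an arc or an undirected hyperedge | NP-hard for $k\ge3$ | Theorem 7 |
| hyperarcs of any size | $(1+\varepsilon)$-approximable | Theorem 8 |

The link between the two sides of the dichotomy is a weak form of submodularity, which we call the nested inequality. We prove that it characterizes the form (1), and that any violation of it yields NP-hardness in the presence of arcs. On the algorithmic side, we reduce the problem to polynomially many instances in which each vertex has at most two possible labels and the nested inequality makes the cost submodular.

We use two earlier ideas. One is to uncross a $k$-partition with a 2-partition [12, 14]. The other is to guess a bounded number of terminals and compute minimum cuts between them [2, 7]. The case $f=0$ of Theorem 5 is due to [16], with a better exponent; our proof does not use that paper.

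Section 2 gives notation and treats the equality type. Section 3 characterizes the submodular type, and Section 4 gives the algorithm for it. Section 5 proves hardness and completes the classification. Section 6 presents the approximation scheme.

## 2 Preliminaries

### 2.1 Notations

We write $n=|V|$ and $\overline X=V\setminus X$, and assume $n\ge k\ge2$. An *ordered partition* $(A_1,\dots,A_s)$ lists its parts from the highest label to the lowest. In auxiliary partitions we allow empty parts. An arc $(u,v)$ is *cut* if $u$ has a higher label than $v$. For arc weights $w$, let $w(A,B)$ be the total weight of the arcs from $A$ to $B$.

Submodular functions can be minimized in polynomial time [9]. We also use three standard properties.

**(S1)** If $g$ is submodular and non-negative on a family closed under union and intersection, then $g(A\cup B)$ and $g(A\cap B)$ are both at most $g(A)+g(B)$.

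**(S2)** Let $W_s$ be the set of elements lying in at least $s$ of the sets $C_1,\dots,C_t$. If $g$ is submodular, then $\sum_{s=1}^tg(W_s)\le\sum_{s=1}^tg(C_s)$.

**(S3)** Let $f$ be submodular with $f(\emptyset)=0$. For disjoint $A$ and $B$, the quantity $f(A)+f(B)-f(A\cup B)$ is non-negative and non-decreasing in each of $A$ and $B$.

### 2.2 Known results and simple reductions

We rely on the following results.

**(K1)** [4] Fix $k$ and $\alpha\ge1$. In a connected graph with positive edge weights, all $k$-partitions whose cut weight is at most $\alpha$ times the minimum can be listed in polynomial time.

**(K2)** [6] Let $\Delta$ be a finite set of rational-valued functions of Boolean variables, viewed as set functions. Minimizing a non-negative combination of members of $\Delta$ over non-constant assignments is NP-hard unless one of the following holds: every member is submodular; the minimizers of every member are closed under set difference; or the complements of the minimizers of every member are closed under set difference.

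**(K3)** [15] It is NP-hard to decide whether a 3-uniform hypergraph has a surjective 3-coloring in which no hyperedge receives three colors.

**Lemma 1.** *The $(\Gamma,k)$-partition problem reduces to the $(\Gamma,k+1)$-partition problem.*

*Proof.* Add an isolated vertex. A $k$-partition of $V$ extends to a $(k+1)$-partition of the same cost. Conversely, a $(k+1)$-partition uses at least $k$ labels on $V$, and merging two consecutive parts if necessary gives a $k$-partition of no greater cost. $\square$

The next theorem follows the standard approach of listing near-minimum cuts, which is also used in [6, 11].

**Theorem 1.** *If $\Gamma$ is finite and all its members are of equality type, then the $(\Gamma,k)$-partition problem is polynomial for every fixed $k$.*

*Proof.* Scale the cost $c$ so that its values are integers. For each hyperedge, put a clique of the hyperedge's weight on each class of its positions, and let $\kappa$ be the cut weight in the resulting graph. A hyperedge pays a positive amount exactly when one of its cliques is cut. Hence $c$ and $\kappa$ agree within factors depending only on $\Gamma$.

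Let $\kappa_0<n^2$ count the separated pairs of vertices. A minimizer of $n^2c+\kappa_0$ also minimizes $c$. It is within a constant factor of the minimum $k$-cut in the complete graph with cut weight $n^2\kappa+\kappa_0$. Apply (K1) and try all orders of the parts. $\square$

## 3 Basic property of splitting functions

Give each vertex a list of one or two labels. We call the lists *nested* if, for any two lists $\{a<a'\}$ and $\{b<b'\}$, one of the intervals $[a,a']$ and $[b,b']$ contains the other. A labeling from the lists is determined by the set $Q$ of vertices that have two labels and receive the larger one.

**Lemma 2.** *On nested lists, a cost of the form (1) is a submodular function of $Q$.*

*Proof.* No label is the upper member of one two-element list and the lower member of another. Hence the class of each label has the form $F\cup(A\cap Q)$ or $F\cup(A\setminus Q)$ for fixed disjoint sets $F$ and $A$. Its $f$-value is therefore submodular in $Q$.

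The cost of an arc $(u,v)$ is a 0–1 function, non-decreasing in the label of $u$ and non-increasing in that of $v$. It can fail to be submodular only if both ends have two labels and the arc is cut both when the two ends are low and when they are high. In that case the two lists are not nested. $\square$

Choose two positions of $\gamma$, in either order, and fix the other arguments. Write $\gamma(x,y)$ for the resulting function. We say that $\gamma$ satisfies the *nested inequality* if, for all such choices,
$$\gamma(a,b)+\gamma(a',b')\le\gamma(a,b')+\gamma(a',b)\qquad\text{whenever }a\le b<b'\le a'.\tag{2}$$
In words, the cost of raising one argument from $b$ to $b'$ does not increase when another argument jumps upward across $[b,b']$. By telescoping, the same is true of the cost of raising a whole set of arguments from $b$ to $b'$.

**Theorem 2.** *A splitting function is of submodular type if and only if it satisfies the nested inequality.*

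*Proof.* Necessity follows from Lemma 2. Assume (2).

First, we show that the cost of splitting a class does not depend on the other classes. Let $A$ and $B$ be disjoint non-empty sets of positions, and give all other positions values outside $[0,1]$. Define
$$\sigma(A,B)=\gamma(A{=}1,B{=}0)-\gamma(A{=}0,B{=}0)=\gamma(A{=}1,B{=}0)-\gamma(A{=}1,B{=}1).$$
The two expressions agree because $\gamma$ depends only on the order. Now move one other position from a value below 0 to a value above 1. The first expression is the cost of raising $A$, so it does not increase. The second is minus the cost of raising $B$, so it does not decrease. Any two assignments to the other positions are connected by such moves and their inverses. Hence, in every ordered partition, replacing the class $A\cup B$ by $A$ directly above $B$ raises $\gamma$ by the same amount $\sigma(A,B)$.

Next, put $\Delta(A,B)=\sigma(A,B)-\sigma(B,A)$. This is the change in $\gamma$ when the class $A$ moves from directly below $B$ to directly above it. For three consecutive classes, consider changing their order from $(B,C,A)$ to $(A,B,C)$. Two exchanges cost $\Delta(A,B)+\Delta(A,C)$. Merging $B$ and $C$, exchanging once and splitting again costs $\Delta(A,B\cup C)$. Thus $\Delta$ is additive in its second argument, and by antisymmetry also in its first.

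Define $w(i,j)=\max\{\Delta(\{i\},\{j\}),0\}$, so that $\Delta(A,B)=w(A,B)-w(B,A)$. Then
$$\gamma'(x)=\gamma(x)-\sum_{i\ne j}w(i,j)\,\mathbf 1(x_i>x_j)$$
is unchanged by exchanging consecutive classes, and so depends only on the unordered partition. Let $-f(B)$ be the increase in $\gamma'$ when a class $B$ is broken into singletons, and let $f(\emptyset)=0$. By the first step, $f(B)$ does not depend on the other classes. Comparing an arbitrary partition and the one-class partition with the partition into singletons gives $\gamma'=\sum_Bf(B)-f(\{1,\dots,r\})$.

It remains to show that $f$ is submodular. Take a set $A$, possibly empty, and distinct positions $i,j\notin A$, named so that $w(j,i)=0$. Give $A$ the value 1 and all positions outside $A\cup\{i,j\}$ the value 0. Apply (2) with $x_i\in\{1,3\}$ and $x_j\in\{1,2\}$. Here $x_i>x_j$ holds exactly when $x_i=3$, so all arc terms cancel. What remains is
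$$f(A\cup\{i,j\})+f(A)\le f(A\cup\{i\})+f(A\cup\{j\}).\qquad\square$$

## 4 Exact algorithm for the submodular type

In this section the cost of an ordered partition is
$$c(A_1,\dots,A_s)=\sum_if(A_i)-f(V)+\sum_{i<j}w(A_i,A_j).\tag{3}$$
Here $w\ge0$ and $f(X)=\sum_ef_e(X\cap e)$. Each $f_e$ is a submodular function, given by a table of rational values, on a set $e$ of at most $r$ vertices, with $f_e(\emptyset)=0$. We take $r\ge2$.

We may assume that $w(u,v)>0$ for all $u\ne v$. Indeed, scale the data to integers, multiply by $n^2$, and add 1 to every arc weight. An optimum of the new instance is optimal for the old one.

For disjoint $A$ and $B$, put
$$\sigma(A,B)=f(A)+f(B)-f(A\cup B)+w(A,B).$$
This is the cost of splitting a part $A\cup B$ into consecutive parts $A$ and $B$. The function $d(C)=\sigma(C,\overline C)$ is submodular. Let $\tau$ be the minimum cost of a $k$-partition. Since $\sigma\ge0$, every ordered partition with at least $k$ non-empty parts costs at least $\tau$.

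Throughout Sections 4.1 and 4.2, we put $p=2rk$ and fix an ordered partition $(H,M,L)$ with $c(H,M,L)\le\tau$. Our aim is to separate $M$ from one of $H$ and $L$ by a set from a family of polynomial size.

### 4.1 Uncrossing

**Theorem 3.** *Let $X_1,\dots,X_p\subseteq M$ be pairwise disjoint with $\sigma(X_i,M\setminus X_i)\le\eta$. Let $X'_1,\dots,X'_p\subseteq M$ be pairwise disjoint with $\sigma(M\setminus X'_i,X'_i)\le\eta$. If $C\subseteq V$ meets every $X_i$ and $\overline C$ meets every $X'_i$, then*
$$d(C)\ge\tau-2k\eta+\tfrac12\sigma(M\cap C,M\setminus C).$$

*Proof.* Put $Y=M\cap C$ and $Y'=M\setminus C$. For the moment use only the indices $1,\dots,k$, and put $X=\bigcup_{i\le k}X_i$ and $X'=\bigcup_{i\le k}X'_i$. Consider
$$P=(C\cap H,\ Y\cap X_1,\dots,Y\cap X_k,\ R),\qquad R=\overline C\cup L\cup(M\setminus X),$$
$$P'=(R',\ Y'\cap X'_1,\dots,Y'\cap X'_k,\ \overline C\cap L),\qquad R'=C\cup H\cup(M\setminus X').$$
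Each has at least $k$ non-empty parts. Define
$$E=\sum_{i\le k}\{\sigma(X_i,M\setminus X_i)+\sigma(Y\cap X_i,Y'\cap X_i)\},$$
$$E'=\sum_{i\le k}\{\sigma(M\setminus X'_i,X'_i)+\sigma(Y\cap X'_i,Y'\cap X'_i)\}.$$
We claim that
$$c(P)+c(P')\le c(H,M,L)+d(C)-\sigma(Y,Y')+E+E'.\tag{4}$$
Both sides are linear in $(f,w)$, so it suffices to treat $f$ alone and a single arc alone.

Let $w=0$. Submodularity gives
$$f(C\cap H)\le f(C)+f(H)-f(C\cup H),$$
$$f(R)\le f(\overline C\cup L)+f(M\setminus X)-f(Y'\setminus X),$$
$$f(Y')\le f(Y'\setminus X)+\sum_{i\le k}f(Y'\cap X_i).$$
Splitting the sets $X_i$ from $M$ one at a time and using (S3) gives
$$f(M\setminus X)+\sum_{i\le k}f(X_i)\le f(M)+\sum_{i\le k}\sigma(X_i,M\setminus X_i).$$
Together these four inequalities yield
$$c(P)+f(V)\le f(C)+f(H)+f(M)-f(Y')-f(C\cup H)+f(\overline C\cup L)+E.$$
Symmetrically,
$$c(P')+f(V)\le f(\overline C)+f(L)+f(M)-f(Y)-f(\overline C\cup L)+f(C\cup H)+E'.$$
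Their sum is (4).

Now consider a single arc $(u,v)$. It is cut by $P$ only if $u\in C$, and by $P'$ only if $v\notin C$. There are three cases.

- Suppose that $(H,M,L)$ cuts the arc. Then it is not counted in $\sigma(Y,Y')$. If both $P$ and $P'$ cut it, then it is also counted in $d(C)$.
- Suppose that $u,v\in M$. Its contributions to $d(C)$ and $\sigma(Y,Y')$ cancel. If $P$ cuts it, then it leaves some $Y\cap X_i$ and is counted in $E$. If $P'$ cuts it, then it enters some $Y'\cap X'_i$ and is counted in $E'$.
- Otherwise $v\in H$ or $u\in L$. Then at most one of $P$ and $P'$ cuts the arc, and only if it leaves $C$. It is not counted in $\sigma(Y,Y')$.

This proves (4).

Finally,
$$\sum_{i=1}^p\sigma(Y\cap X_i,Y'\cap X_i)\le\frac r2\,\sigma(Y,Y'),$$
and likewise for the sets $X'_i$. Indeed, an arc contributes to at most one term. A function $f_e$ contributes to at most $r/2$ terms, and by (S3) each contribution is at most its contribution to $\sigma(Y,Y')$. Divide the $p$ indices into $2r$ groups of size $k$ and average (4) over the groups. We obtain $2\tau\le\tau+d(C)-\frac12\sigma(Y,Y')+2k\eta$. $\square$

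### 4.2 Separating the middle part

We first approximate $\sigma$ inside $M$ by a digraph. Approximations of this kind are well known; see [5].

**Lemma 3.** *There are weights $\hat w\ge w$ on the ordered pairs in $M$ such that $\hat w-w$ is symmetric and, for all $Y\subseteq M$,*
$$\hat w(Y,M\setminus Y)\le\sigma(Y,M\setminus Y)\le r^2\hat w(Y,M\setminus Y).$$

*Proof.* The contribution $g_e$ of $f_e$ to $\sigma(Y,M\setminus Y)$ is a symmetric non-negative submodular function of $Y\cap e$. It vanishes on $\emptyset$ and on $M\cap e$. For distinct $u,v\in M\cap e$, let $Y_{uv}$ minimize $g_e$ among the sets containing $u$ but not $v$. Add $g_e(Y_{uv})/r^2$ to the weight of $(u,v)$.

The first inequality holds because at most $r^2$ pairs of $e$ are cut, and $g_e(Y_{uv})\le g_e(Y\cap e)$ for each of them. For the second, suppose that $Y$ splits $M\cap e$. Then $Y\cap e=\bigcup_u\bigcap_vY_{uv}$, with $u\in Y\cap e$ and $v\in(M\cap e)\setminus Y$, and (S1) applies. $\square$

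For $Y\subseteq D\subseteq M$, write $\partial_D(Y)=\hat w(Y,D\setminus Y)$. Suppose that $|M|\ge3p$. Let $\theta^+$ be the least number such that $M$ has $3p$ disjoint non-empty subsets $X$ with $\partial_M(X)\le\theta^+$. Define $\theta^-$ in the same way with $\partial_M(M\setminus X)$. Both are positive. Until Theorem 4 we assume that $\theta^-\le\theta^+$, and we write $\theta=\theta^+$. By definition,
$$M\text{ has fewer than }3p\text{ disjoint non-empty subsets }Y\text{ with }\partial_M(Y)<\theta.\tag{5}$$

Take $p$ of the sets that attain $\theta^-$, and let $T_0$ contain one vertex from each. At least $2p$ of the sets that attain $\theta^+$ avoid $T_0$. Form two disjoint groups of $p$ such sets. For $j=1,2$, let $X^j$ be the union of group $j$, and let $S^j$ contain one vertex from each of its sets. Note that $\partial_M(X^j)\le p\theta$.

We call $D\subseteq M$ *robust* if it has fewer than $8p$ disjoint non-empty subsets $K$ with $\partial_D(K)<\theta/2$.

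**Lemma 4.** *The set $M$ can be partitioned into robust sets $D_1\supseteq X^1$ and $D_2\supseteq X^2$.*

*Proof.* Choose $D_2$ maximal such that $X^2\subseteq D_2\subseteq M\setminus X^1$ and $\partial_{D_2}(Y)\ge\theta/2$ for all non-empty $Y\subseteq D_2\setminus X^2$. Put $D_1=M\setminus D_2$. Consider a family of disjoint non-empty sets $K\subseteq D_j$ with $\partial_{D_j}(K)<\theta/2$.

If $K$ meets $X^j$, then $Y=K\cap X^j$ satisfies
$$\partial_M(Y)<\theta/2+\hat w(Y,M\setminus X^j).$$
The last term is at least $\theta/2$ for at most $2p$ members of the family. By (5), fewer than $5p$ members meet $X^j$.

If $K$ avoids $X^j$, then $j=1$. By the maximality of $D_2$, some non-empty $Y\subseteq(D_2\cup K)\setminus X^2$ has $\partial_{D_2\cup K}(Y)<\theta/2$. This set avoids $D_2$, since otherwise $Y\cap D_2$ would violate the choice of $D_2$. Hence $Y\subseteq K$, and
$$\partial_M(Y)\le\partial_{D_2\cup K}(Y)+\partial_{D_1}(K)<\theta.$$
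By (5), there are fewer than $3p$ such members. $\square$

We now separate $D=D_2$ from $H$ with the help of $X^1$. We use only that $D$ is robust and avoids $X^1$, so the same argument applies to $D_1$ and $X^2$.

For $S,T\subseteq V$, let $\mathcal L(S,T)=\{C\mid S\subseteq C\subseteq\overline T\}$. Let $\lambda(S,T)$ be the minimum of $d$ on this family, or $+\infty$ if the family is empty. Call $(S,T)$ *admissible* if
$$S^1\subseteq S\subseteq S^1\cup H\quad\text{and}\quad T_0\subseteq T\subseteq T_0\cup D.$$
For an admissible pair, Theorem 3 applies to every $C\in\mathcal L(S,T)$ with $\eta=r^2\theta$. Also $H\cup X^1\in\mathcal L(S,T)$, and
$$d(H\cup X^1)\le c(H,X^1,M\setminus X^1,L)\le\tau+pr^2\theta.$$
Therefore
$$\tau-2kr^2\theta\le\lambda(S,T)\le\tau+pr^2\theta.\tag{6}$$
Put
$$\beta=2(p+2k)r^2,\qquad h=16(p+\beta),\qquad\delta=\frac{\theta}{64h^2}.$$
For $C\in\mathcal L(S,T)$, we call $d(C)-\lambda(S,T)$ its *excess* and $C\cap D$ its *trace*. Theorem 3, Lemma 3 and (6) give
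$$\partial_D(C\cap D)\le2\{d(C)-\lambda(S,T)\}+\beta\theta.\tag{7}$$

**Lemma 5.** *For each admissible $(S,T)$, some set $T'\subseteq D$ of at most $h$ vertices meets every non-empty trace of a member of $\mathcal L(S,T)$ with excess less than $\delta$.*

*Proof.* We first prove the following claim. *Suppose that $P_1,\dots,P_t\subseteq D$ are disjoint and non-empty, and that each non-empty union of them is the trace of a set of excess at most $t\theta/32$. Then $t\le h$.*

We may assume that $t>8p$. Include each $P_i$ in a union independently with probability $1/2$. The expected value of $\partial_D$ on this union is at least $\frac14\sum_i\partial_D(P_i)$, which is at least $(t-8p)\theta/8$ by robustness. Thus (7) gives $(t-8p)/8\le t/16+\beta$, and the claim follows.

Call a member of $\mathcal L(S,T)$ *light* if its excess is less than $\delta$. A *$j$-system* consists of $j$ members with disjoint non-empty traces, each of excess at most $jh\delta$. Since $(h+1)h\delta\le\theta/32$, the claim and (S1) show that there is no $(h+1)$-system. Choose the largest $j\in\{0,\dots,h\}$ for which a $j$-system exists, and fix one.

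Every non-empty trace of a light set meets the trace of some member $K$ of the system, since otherwise we could enlarge the system. It therefore suffices to show, for each $K$, that the light sets meeting $K\cap D$ have a common vertex in $K\cap D$.

Suppose not. Among these light sets, choose a minimal family $C_1,\dots,C_t$ with no common vertex in $K\cap D$. Then $t\ge2$, and the sets
$$P_i=K\cap D\cap\bigcap_{l\ne i}C_l$$
are non-empty and disjoint. Let $W$ be the set of vertices lying in at least $t-1$ of the sets $C_l$. All the sets in (S2) belong to $\mathcal L(S,T)$, so $W$ has excess at most $t\delta$. For a non-empty index set $Q$, the set $K\cap W\cap\bigcap_{l\notin Q}C_l$ has trace $\bigcup_{i\in Q}P_i$. By (S1), its excess is at most $h^2\delta+2t\delta\le t\theta/32$. The claim gives $t\le h$.

Now $K\cap C_1$ and $K\cap C_2\cap\dots\cap C_t$ have disjoint non-empty traces, and each has excess at most $(j+1)h\delta$. Replacing $K$ by these two sets gives a $(j+1)$-system, a contradiction. $\square$

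A *threshold set* is a set of the form $\{v\mid\lambda(S\cup\{v\},T)\ge t\}$, where $|S|+|T|\le4h^4$ and $t\in\mathbb R$. Each pair $(S,T)$ gives at most $n+1$ threshold sets. Let $\mathcal Z$ consist of

- all sets of fewer than $3p$ vertices,
- all unions of two threshold sets, and
- all unions of two threshold sets of the instance with every arc reversed.

Since $h=O(r^3k)$, this family does not depend on $(H,M,L)$. It has $n^{O(h^4)}$ members and can be computed by $n^{O(h^4)}$ submodular minimizations.

**Theorem 4.** *If $c(H,M,L)\le\tau$, then some $Z\in\mathcal Z$ contains $M$ and is disjoint from $H$ or disjoint from $L$.*

*Proof.* If $|M|<3p$, take $Z=M$. Reversing all arcs and the order of the parts preserves costs and exchanges $\theta^+$ and $\theta^-$. We may therefore assume that $\theta^-\le\theta^+$ and look for a set disjoint from $H$.

Start with $(S,T)=(S^1,T_0)$. While it is possible to raise $\lambda(S,T)$ by at least $\delta$ by adding at most one vertex of $H$ to $S$ and at most $h$ vertices of $D$ to $T$, do so. By (6), this stops after at most $\beta\theta/(2\delta)\le2h^3$ steps.

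Apply Lemma 5 to the final pair, and put
$$Z_2=\{v\mid\lambda(S\cup\{v\},T\cup T')\ge\lambda(S,T)+\delta\}.$$
No vertex of $H$ is in $Z_2$, because the process has stopped. Every vertex of $D$ is in $Z_2$, because a member of $\mathcal L(S,T)$ that meets $D$ and avoids $T'$ has excess at least $\delta$. The number of terminals is at most $2p+(2h^3+1)(h+1)\le4h^4$, so $Z_2$ is a threshold set.

In the same way, some threshold set $Z_1$ contains $D_1$ and avoids $H$. Take $Z=Z_1\cup Z_2$. $\square$

### 4.3 The algorithm

**Algorithm ORDEREDPT**$(k,V,f,w)$

**Input:** A cost function of the form (3).

**Output:** A minimum ordered $k$-partition.

**Step 1:** Compute $\mathcal Z$.

**Step 2:** Enumerate all of the following choices, and execute Steps 3 and 4 for each. Choose distinct vertices $u_1,\dots,u_k$. For every pair of integers $1<a\le b<k$, choose a set $Z_{ab}\in\mathcal Z$ and mark the pair *upper* or *lower*.

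**Step 3:** Let the list $\Lambda(v)$ of a vertex $v$ consist of the labels $\ell\in\{1,\dots,k\}$ that satisfy the following conditions for all pairs $(a,b)$.

- If $a\le\ell\le b$, then $v\in Z_{ab}$.
- If $v\in Z_{ab}$, then $\ell\le b$ for an upper pair, and $\ell\ge a$ for a lower pair.

Replace $\Lambda(u_i)$ by $\Lambda(u_i)\cap\{i\}$. Discard the choice if some list is empty.

**Step 4:** Find a cheapest labeling from the lists by submodular minimization.

**Step 5:** Output the cheapest labeling found.

**Theorem 5.** *For fixed $k$ and $r$, Algorithm ORDEREDPT minimizes (3) over all ordered $k$-partitions in polynomial time. It uses $n^{O(r^{12}k^6)}$ submodular minimizations.*

*Proof.* We first justify Step 4. Suppose that $\Lambda(u)$ contains $x<x'$ and $\Lambda(v)$ contains $y<y'$, where $x<y$ and $x'<y'$. We allow $u=v$. Put $a=\min\{x',y\}$ and $b=\max\{x',y\}$, so that $x<a\le b<y'$. Both lists meet $[a,b]$, and hence $u,v\in Z_{ab}$. If the pair is upper, then $y'\notin\Lambda(v)$. If it is lower, then $x\notin\Lambda(u)$. Both are contradictions.

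Taking $u=v$ shows that every list has at most two labels, and taking $u\ne v$ shows that the lists are nested. By Lemma 2, Step 4 is a submodular minimization. Its result is surjective because $u_i$ receives label $i$.

Let $\varphi$ be an optimal labeling. For each pair $(a,b)$, the vertices with labels above $b$, in $[a,b]$, and below $a$ form an ordered partition $(H,M,L)$ of cost at most $\tau$. Take $Z_{ab}$ from Theorem 4. Mark the pair upper if $Z_{ab}$ avoids $H$, and lower otherwise. Choose $u_i\in\varphi^{-1}(i)$. Then $\varphi$ is a labeling from the lists, so Step 4 finds an optimum.

The number of choices in Step 2 is at most $n^k(2|\mathcal Z|)^{k^2}$. $\square$

## 5 Hardness and classification

### 5.1 General splitting functions

**Lemma 6.** *Suppose that a positive multiple of the arc function is obtained from a member of $\Gamma$ by identifying arguments. Suppose also that some $\gamma\in\Gamma$ violates (2) with all arguments in $\{1,\dots,k\}$. Then the $(\Gamma,k)$-partition problem is strongly NP-hard.*

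*Proof.* Let $a\le b<b'\le a'$ be the violating values. We reduce from the maximum independent set problem in a graph $G$ on $\{1,\dots,N\}$.

Create vertices $u_1,\dots,u_k$, and vertices $y_i,z_i,x_i$ for $1\le i\le N$. Associate the last three groups with the intervals
$$I_1=[b,b']\ \subseteq\ I_2=[a,b']\ \subseteq\ I_3=[a,a'],$$
respectively. For a number $K$ chosen below, put $W_l=(N+1)^{l-1}K$ and $B=N(W_1+W_2+W_3)$.

Add the arcs $(u_i,u_{i+1})$ with weight $B+K$. For each vertex $v$ associated with $I_l=[s,t]$, add the arcs $(u_s,v)$ and $(v,u_t)$ with weight $B+K$, and the arcs $(u_t,v)$ and $(v,u_s)$ with weight $W_l$. Call a labeling *regular* if $\varphi(u_i)=i$ for all $i$ and every other vertex receives an endpoint of its interval. A regular labeling pays exactly $B$ on these arcs.

We claim that every other surjective labeling pays at least $B+K$. We may assume that no arc of weight $B+K$ is cut. Then $\varphi(u_1)\le\dots\le\varphi(u_k)$, and $\varphi(u_s)\le\varphi(v)\le\varphi(u_t)$ for each $v$ associated with $[s,t]$. Call this interval *collapsed* if $\varphi(u_s)=\varphi(u_t)$. If $I_l$ is not collapsed, then each of its vertices pays $W_l$ when its label is $\varphi(u_s)$ or $\varphi(u_t)$, and $2W_l$ otherwise.

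If no interval is collapsed and the cost is less than $B+K$, then every label occurs on some $u_i$, and the labeling is regular. Otherwise the collapsed intervals are $I_1,\dots,I_j$ for some $j\ge1$, and some label occurs on no $u_i$. A vertex with that label pays $2W_l$ for some $l>j$. The cost is then at least $N\sum_{l>j}W_l+W_{j+1}=B+K$. This proves the claim.

For a regular labeling, let $X_i,Y_i,Z_i\in\{0,1\}$ indicate whether $x_i,y_i,z_i$ receive their upper endpoints. We can produce the following costs.

- Arcs to and from the vertices $u_s$ give each of these variables and its complement.
- The arcs $(z_i,x_i)$ and $(z_i,y_i)$ give $Z_i(1-X_i)$ and $Z_i(1-Y_i)$.
- Applying $\gamma$ to $x_i$ and $y_j$, with the vertices $u_s$ as the fixed arguments, gives a multilinear polynomial in which $X_iY_j$ has a positive coefficient. Scaling it and cancelling its linear terms gives $X_iY_j$ plus a constant.

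We can therefore add hyperedges whose cost on regular labelings is a known constant plus
$$\sum_i\{(1-Z_i)+Z_i(1-X_i)+Z_i(1-Y_i)\}+\sum_{ij\in E(G),\,i<j}X_iY_j.\tag{8}$$
Choose $K$ larger than the cost of the added hyperedges under any labeling. Then every optimum is regular, and all weights are polynomially bounded.

Let $\alpha$ be the independence number of $G$. Setting all three variables to 1 on a maximum independent set, and to 0 elsewhere, gives (8) the value $N-\alpha$. Conversely, let $J=\{i\mid X_i=Y_i=Z_i=1\}$. Then (8) is at least $N-|J|$ plus the number of edges inside $J$, which is at least $N-\alpha$. $\square$

**Theorem 6.** *Let $\Gamma$ be a finite set of monotone splitting functions of arity at most $r$. If all members are of equality type, or all are of submodular type, then the $(\Gamma,k)$-partition problem is polynomial-time solvable for every fixed $k$. Otherwise it is NP-hard for every $k\ge r+2$.*

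*Proof.* The first statement follows from Theorems 1 and 5. For the second, Lemma 1 shows that it suffices to prove hardness for one value $k\le r+2$. Let $\mathcal N(\gamma)$ be the family of sets of positions on whose characteristic vectors $\gamma$ vanishes.

First, suppose that some $\mathcal N(\gamma)$ contains a set $A$ but not its complement. Substituting $y$ for the positions in $A$ and $x$ for the others gives a positive multiple of $\mathbf 1(x>y)$. By Theorem 2, some member of $\Gamma$ violates (2). The violation involves at most $r+2$ distinct values, which we may rename $1,\dots,k$. Lemma 6 applies.

Next, suppose that every $\mathcal N(\gamma)$ is closed under complement, but one of them is not closed under intersection. This family is the set of minimizers of the Boolean restriction of $\gamma$, so that restriction is not submodular. Since $A\cap B=A\setminus(A\setminus B)$, the family is not closed under difference, and it equals its own family of complements. By (K2), the problem is NP-hard for $k=2$.

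Finally, suppose that every $\mathcal N(\gamma)$ is a Boolean algebra. Take a member $\gamma$ that is not of equality type. If $\gamma(x)=0$, then by monotonicity every set $\{i\mid x_i\ge t\}$ is in $\mathcal N(\gamma)$, so $x$ is constant on the atoms of $\mathcal N(\gamma)$. Since $\gamma$ is not of equality type, some $x$ that is constant on the atoms has $\gamma(x)>0$. Choose such an $x$ with the least number $j$ of distinct values. Then $3\le j\le r$.

Identify the positions at which $x$ has equal values. The resulting function of $j$ arguments vanishes whenever two arguments are equal, and it is positive for some order of distinct arguments. Its sum over all permutations of the arguments is positive exactly when they are all distinct. Thus, for $k=j$, we can test whether a $j$-uniform hypergraph has a surjective $j$-coloring in which no hyperedge receives $j$ colors.

This is NP-hard for $j=3$ by (K3). To pass from $j-1$ to $j$, add one new vertex to every hyperedge, and add all $j$-subsets of the old vertices as hyperedges. In a valid coloring, the old vertices use exactly $j-1$ colors and the new vertex has the remaining one. Hence the two instances are equivalent. $\square$

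The two tractable cases cannot be combined. For example, $\mathbf 1(x_1\ne x_2\text{ or }x_3\ne x_4)$ is of equality type but not of submodular type, so it gives an NP-hard problem together with the arc function. The bound on $k$ must also grow with $r$, since the function $\mathbf 1(x_1,\dots,x_r\text{ are distinct})$ is identically zero on fewer than $r$ labels.

### 5.2 Directed hypergraph k-cut problem

By a *shape* we mean the splitting function of a hyperarc $(e^-,e^+)$ with at least two positions. If $e^-=e^+$, it is an undirected hyperedge. Any other shape with two positions is an arc. For shapes, the classification holds for every $k\ge3$.

**Theorem 7.** *Let $\Gamma$ be a finite set of shapes and fix $k\ge3$. The $(\Gamma,k)$-partition problem is polynomial if every shape is an arc or an undirected hyperedge, and strongly NP-hard otherwise.*

*Proof.* An undirected hyperedge $e$ has the form (1) with $w=0$ and $f(X)=-\mathbf 1(X=e)$. The first statement thus follows from Theorem 5.

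Now let $e^-\ne e^+$ and $|e^-\cup e^+|\ge3$. Reversing all shapes and the order of the labels if necessary, we may assume that $|e^-|\ge2$ and that some tail $i$ is not a head. We can then choose a head $j$ such that some tail differs from both $i$ and $j$.

Substituting $x$ at position $i$ and $y$ elsewhere gives the arc function. Next, give all positions other than $i$ and $j$ the value 2, and let $x_i\in\{1,3\}$ and $x_j\in\{1,2\}$. The hyperarc is uncut only for $(x_i,x_j)=(1,2)$. This violates (2) with three labels, and Lemmas 6 and 1 apply. $\square$

## 6 Approximation algorithm for the directed hypergraph k-cut problem

In this section hyperarcs may have any size, and their weights are scaled to integers. Let $\delta^+(C)$ be the set of hyperarcs with a tail in $C$ and a head outside $C$. Its weight $d(C)$ is submodular. An ordered $k$-partition corresponds to a chain of $k-1$ distinct non-empty proper subsets of $V$. Its cost is the weight of the union of the sets $\delta^+(C)$ over the chain.

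Number the vertices $v_1,\dots,v_n$, and put $\tilde d(C)=d(C)+\sum_{v_i\in C}2^{-i}$. This function is submodular and takes distinct values, and $\tilde d(A)\le\tilde d(B)$ implies $d(A)\le d(B)$. Given $\varepsilon>0$, put $m=k+\lceil k/\varepsilon\rceil$. Call a set *pinned* if it minimizes $\tilde d$ on $\mathcal L(S,T)$ for some $S$ and $T$ with $|S|,|T|\le m$.

**Algorithm APPROXPT**

**Step 1:** List all pinned sets by submodular minimization.

**Step 2:** Output a cheapest chain of $k-1$ distinct non-empty proper pinned sets.

The analysis uses minimal terminal sets in the manner of [2, 7].

**Theorem 8.** *For fixed $k\ge2$ and $0<\varepsilon\le1$, Algorithm APPROXPT is a $(1+\varepsilon)$-approximation algorithm for the directed hypergraph $k$-cut problem with hyperarcs of any size. Its running time is $n^{O(k^2/\varepsilon)}$ times a polynomial in the input size.*

*Proof.* The running time is clear. Let $\tau$ be the optimal value. If every member of an optimal chain is pinned, we are done. Otherwise, let $U$ minimize $\tilde d$ among the sets that are not pinned. Then $d(U)\le\tau$.

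Choose an inclusion-minimal pair $(S,T)$ such that $U$ minimizes $\tilde d$ on $\mathcal L(S,T)$. One of $S$ and $T$ has more than $m$ vertices. By reversing the hyperarcs and complementing all sets, we may assume that it is $T$.

For $q\in T$, let $B_q$ minimize $\tilde d$ on $\mathcal L(S,T\setminus\{q\})$. By minimality, $\tilde d(B_q)<\tilde d(U)$ and $B_q\cap T=\{q\}$. For non-empty $Q\subseteq T$, put $B_Q=\bigcup_{q\in Q}B_q$. If $q\notin Q$, then $B_Q\cap B_q\in\mathcal L(S,T)$, and so
$$\tilde d(B_Q\cup B_q)\le\tilde d(B_Q)+\tilde d(B_q)-\tilde d(U)<\tilde d(B_Q).$$
By induction, $\tilde d(B_Q)<\tilde d(U)$. Thus every $B_Q$ is pinned and has $d(B_Q)\le\tau$.

Let $|Q|\ge2$. A hyperarc in $\delta^+(B_Q)$ has a tail in $B_{q'}$ for some $q'\in Q$, and so it belongs to $\delta^+(B_{Q\setminus\{q\}})$ for every $q\ne q'$. Hence, for some $q\in Q$, the set $\delta^+(B_Q)\setminus\delta^+(B_{Q\setminus\{q\}})$ has weight at most $\tau/|Q|$.

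Start from a set $Q\subsetneq T$ of size $m$, and remove such an element $k-2$ times. Since $B_Q\cap T=Q$, this gives a chain of $k-1$ distinct non-empty proper pinned sets. Its cost is at most the $d$-value of its smallest member plus the weights of the $k-2$ differences. This is at most
$$\tau+\frac{(k-2)\tau}{m-k}\le(1+\varepsilon)\tau.\qquad\square$$

By the strong NP-hardness in Theorem 7, there is no fully polynomial-time approximation scheme for $k\ge3$ unless P = NP.

## 7 Concluding remarks

Assuming P $\ne$ NP, we have determined which finite sets of monotone splitting functions give a polynomial partition problem for every fixed $k$. Apart from the equality type, they are the sets whose members are sums of a directed cut cost and a submodular partition cost. The directed hypergraph $k$-cut problem lies outside both classes, but it can be approximated within any fixed factor greater than one.

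Two questions are not answered here. First, for sets $\Gamma$ outside the two tractable classes, Theorem 6 does not classify the individual values $3\le k\le r+1$. Second, the exponent in Theorem 5 depends on the arity. We do not know whether (3) can be minimized in polynomial time for every fixed $k$ when arcs are combined with undirected hyperedges of unbounded size, or with a submodular function given by an oracle.
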